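\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref,natbib}
\newtheorem{theorem}{Theorem}\newtheorem{proposition}{Proposition}\newtheorem{lemma}{Lemma}\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}\newcommand{\one}{\mathbf 1}
\title{Ranking by Cached Scores Has a Price:\\ \large A Two-Thirds Law for Program Databases under Verifier Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Program databases in LLM-guided search score each candidate once, store the score, and prefer high-scoring candidates as parents. We determine how fast true quality can grow in such a database when the scores carry independent noise. Measure the noise level $\sigma$ in units of a typical edit. Under Gaussian noise, every rule that never prefers a lower stored score needs $\exp(\Omega(\sigma^{2/3}))$ evaluations per unit of sustained gain. The bound allows any archive size, any adaptive temperature, and a proposer that is neither reversible nor Markov. It holds even if every edit is an improvement. For independent, identically distributed edits the exponent $2/3$ is attained, and we find the exact leading constant for softmax selection: at inverse temperature $\gamma\to0$, the logarithm of the cost is asymptotic to $c/\gamma+\gamma^2\sigma^2/2$, where $c$ is an explicit integral computed from unselected mutation. The minimum, $\frac32(c\sigma)^{2/3}$, is reached at $\gamma=(c/\sigma^2)^{1/3}$. For every log-concave noise shape, one equation in the noise quantiles gives the optimal logarithmic cost up to a constant factor. By comparison, under Gaussian noise a single cached incumbent needs $\exp(\Omega(\sigma^2))$ evaluations to make sustained progress, while judging a candidate by its children's scores costs $O(\sigma^2)$ per unit of gain.
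\end{abstract}

\section{Introduction}
FunSearch and AlphaEvolve maintain a database of programs \citep{romera2024,novikov2025}. A language model edits a stored program, a verifier scores the result, and the stored score influences how often the new program is edited in turn. If the verifier is noisy, a lucky score is never corrected. \citet{li2026} analysed the alternative in which both candidates are scored afresh at each comparison, and showed that, for reversible mutation and either Gumbel noise or small steps, the noise acts as a temperature. For cached scores that paper reports simulations and one LLM experiment with a single incumbent, and leaves the growth law open. The design question is wider, because a database can dilute a lucky score among many other parents. How much noise can a database absorb, and how should it choose parents?

This paper answers both questions for databases that rank candidates by their stored scores. We start from a heuristic. If scores were pure noise, the parent would be a uniformly random earlier candidate. Lineages would then be as short as in a random recursive tree, whose height after $t$ steps is of order $\log t$ \citep{pittel1994}. True qualities would span only $O(\log t)$ edits. Among $t$ Gaussian scores, however, a difference in quality affects the ranking appreciably only when it reaches $\sigma/\sqrt{\log t}$. The database should therefore behave like pure noise until $\log t$ is of order $\sigma^{2/3}$. We prove that this is the right scale:
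\begin{enumerate}
\item \textbf{Every ranked database meets the same barrier.} For any noise law, the best true quality after $t$ evaluations is $O(\log t+te^{-G/C})$ in expectation, where $G$ is computed from the noise quantiles (Theorem~\ref{thm:barrier}). For Gaussian noise $G\asymp\sigma^{2/3}$. The rule and the proposer may adapt to the whole history, including the true qualities.
\item \textbf{Softmax selection has a computable growth law.} For homogeneous edits and Gaussian noise, the logarithm of its cost per unit of gain is asymptotic to $c_\nu/\gamma+\gamma^2\sigma^2/2$ (Theorem~\ref{thm:softmax}). The proposer enters only through $c_\nu$, and the formula identifies the best temperature (Corollary~\ref{cor:best}).
\item \textbf{The noise tail sets the exponent.} For homogeneous edits and every log-concave noise shape, the best ranked database has cost $e^{\Theta(G)}$ (Theorem~\ref{thm:tail}). This is exponential in $\sigma$ for Gumbel noise, stretched exponential for Gaussian noise and polynomial for uniform noise.
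\item \textbf{A database is much better than one incumbent, but ranking remains expensive.} A single cached incumbent stalls for $\exp(\Omega(\sigma^2))$ evaluations. A rule that uses the genealogy pays $O(\sigma^2)$ per unit of gain without scoring any candidate twice (Section~\ref{sec:other}).
\end{enumerate}
The results are asymptotic, and we report no experiments. The main text sketches the two central arguments. Complete proofs are in Appendix~\ref{app:proofs}.

\section{Setting}
Candidates are numbered in order of creation. Candidate $i$ has true quality $f_i$ and stored score $s_i=f_i+\varepsilon_i$, and the seed has $f_1=0$. The noise draws have a common law, and each is independent of its candidate and of everything generated earlier. At each step the search selects a parent, the proposer writes a child, and the child is scored and stored. The \emph{step} $\Delta$ is the child's quality minus the parent's.

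\begin{definition}[Ranked search]
Let $p_t(i)$ be the probability, given the history, that candidate $i\le t$ is selected as the next parent. The search is \emph{ranked} if $s_i>s_j$ always implies $p_t(i)\ge p_t(j)$.
\end{definition}
This covers uniform selection from the best $k$, tournaments, decreasing functions of rank, $\epsilon$-greedy selection and all adaptive mixtures of these. Always selecting the best score is regime C of \citet{li2026}, which we call the \emph{single incumbent}.

\paragraph{Softmax selection.} The rule $p_t(i)\propto e^{\gamma s_i}$, with inverse temperature $\gamma>0$, is ranked. FunSearch uses a rule of this type within each island.

\paragraph{Budget.} Each candidate costs one evaluation. We write
\[f^{\max}_t=\max_{i\le t}f_i,\qquad T(x)=\min\{t:f_t\ge x\},\]
and call $T(x)/x$ the cost per unit of gain. Lower bounds on $T(x)$ apply whichever candidate is returned. Returning the best stored score loses at most $2\max_{i\le t}|\varepsilon_i|$ against $f_t^{\max}$. ``With high probability'' means with probability tending to one in the stated limit.

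\paragraph{Assumption A (local edits).} There is $q\in(0,1)$ such that, given the history and the selected parent,
\[\E e^{\Delta^+}\le1/q,\qquad \Pr(\Delta\ge-1)\ge q.\]
This fixes the unit of quality as the size of an edit. Arbitrarily harmful edits are allowed, and the step law may depend on the parent's code and on the whole database.

\paragraph{Assumption B (homogeneous edits).} For the matching results, each step is drawn from a fixed law $\nu$, independently of the history and the parent. We assume $\Pr(\Delta>0)>0$ and $M(\theta)=\E e^{\theta\Delta}<\infty$ for all real $\theta$. This implies Assumption A for some $q$.

\section{Growth law of cached search}\label{sec:theory}
\subsection{A barrier for every ranked database}
For $g>0$ let $Q(g)=\inf\{u:\Pr(\varepsilon>u)\le e^{-g}\}$, the noise level reached about once in $e^g$ draws. Define
\[b(g)=\inf_{0<u\le g}\big[Q(u+1)-Q(u)\big],\qquad G=\inf\{g>0:b(g)\le g\}.\]
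The gap $b(g)$ is the lowest temperature that the noise offers to a database of size $e^g$. For Gumbel noise it tends to the Gumbel scale, which is the temperature in \citet{li2026}. For Gaussian noise of standard deviation $\sigma$ we have $b(g)\sim\sigma/\sqrt{2g}$, so $G\sim(\sigma^2/2)^{1/3}$ as $\sigma\to\infty$.

\begin{theorem}[Barrier]\label{thm:barrier}
Under Assumption A there is a constant $C$, depending only on $q$, such that for every noise law, every ranked search and every $t\ge2$,
\[\E f^{\max}_t\le C\big(\log t+t\,e^{-G/C}\big).\]
\end{theorem}
\begin{proof}[Proof sketch]
A ranked rule is a mixture of uniform choices from top segments of the score order. While qualities differ by less than $b(g)$, these are almost top segments of the noise order. Give each candidate a mark that grows exponentially along its lineage. The rule can at best pick the segment with the largest average mark. We control all segments at once by one potential, whose square root grows by a factor of about $1+O(1/n)$ at the $n$th insertion. Marks therefore stay polynomial in the number of steps and qualities stay logarithmic, which in turn keeps the two orders close. The argument restarts from any database and so gives the bound for all $t$. Details are in Appendix~\ref{app:barrier}.
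\end{proof}

\begin{example}[A perfect proposer]
Let $\Delta\equiv1$. Ignoring the verifier and always editing the newest candidate gains one unit per step. Under Gaussian noise, every ranked search has expected gain $O(\sigma^{2/3})$ over its first $\exp(c'\sigma^{2/3})$ steps, for an absolute constant $c'>0$.
\end{example}

\subsection{Softmax selection: the exact exponent}
Under Assumption B put $\kappa=\log M$ and $\psi(\theta)=\theta/M(\theta)$. On $(0,\infty)$ the function $\log\psi$ is strictly concave and tends to $-\infty$ at both ends. Its maximiser $\theta_*$ solves $\theta\kappa'(\theta)=1$, and $\theta\kappa'(\theta)<1$ for $\theta<\theta_*$. Define
\begin{equation}\label{eq:c}
z_*=\psi(\theta_*)=\frac1{M'(\theta_*)},\qquad
c_\nu=\int_0^{\theta_*}\big(1-\theta\kappa'(\theta)\big)\,\mathrm d\theta=\int_0^{\theta_*}\log\frac{z_*}{\psi(\theta)}\,\mathrm d\theta>0.
\end{equation}
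The two integrals agree by integration by parts.

\begin{theorem}[Growth law for softmax selection]\label{thm:softmax}
Let Assumption B hold and let the noise be $N(0,\sigma^2)$. Let $\gamma\to0$, with $\sigma=\sigma(\gamma)>0$ bounded by a fixed power of $1/\gamma$, and put
\[L=\frac{c_\nu}{\gamma}+\frac{\gamma^2\sigma^2}{2}.\]
Then for any target $x=x(\gamma)\ge L^3$, softmax selection satisfies
\[\frac1L\log\frac{T(x)}{x}\longrightarrow1\quad\text{in probability.}\]
\end{theorem}
\begin{proof}[Proof sketch]
Let each candidate reproduce in continuous time at rate $We^{\gamma f}$, where $W=e^{\gamma\varepsilon}/\E e^{\gamma\varepsilon}$. The mean of $W$ comes from noise values near $\gamma\sigma^2$, which occur about once in $e^{\gamma^2\sigma^2/2}$ draws. The leading edge of the database must hold that many candidates before the noise averages out. From such an edge at quality $y$, the process reaches arbitrarily high quality in time about $z_*e^{-\gamma y}/\gamma$. During this time the edge also leaves behind about $e^{c_\nu/\gamma}$ times its own number of descendants, and each of them costs an evaluation. The product of the two factors is $e^L$. Appendices~\ref{app:branch}--\ref{app:lower} prove both bounds.
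\end{proof}

\subsection{The best temperature}
\begin{corollary}[Two-thirds law]\label{cor:best}
Under Assumption B and Gaussian noise, $L$ is minimised at $\gamma_*=(c_\nu/\sigma^2)^{1/3}$. With this choice, as $\sigma\to\infty$ and for $x\ge4c_\nu^2\sigma^2$,
\[T(x)=x\exp\Big\{\big(\tfrac32+o(1)\big)(c_\nu\sigma)^{2/3}\Big\}\quad\text{in probability.}\]
\end{corollary}
\begin{proof}
Minimise $L$ over $\gamma$ and apply Theorem~\ref{thm:softmax}. At the minimum $L^3=\frac{27}8c_\nu^2\sigma^2$.
\end{proof}
The two terms of $L$ describe opposite errors. A small $\gamma$ spends the budget on candidates that have fallen behind. A large $\gamma$ spends it on candidates that were lucky. The optimum is much larger than the inverse temperature $2/(\sqrt\pi\,\sigma)$ that the same noise induces in re-evaluated search \citep{li2026}. Using that value for $\gamma$ would cost $e^{\Theta(\sigma)}$.

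\begin{example}[Gaussian edits]
If $\Delta\sim N(-\mu,1)$, then $\theta_*=(\mu+\sqrt{\mu^2+4})/2$ and $c_\nu=\theta_*+\mu\theta_*^2/2-\theta_*^3/3$. Unbiased edits give $c_\nu=2/3$. The perfect proposer $\Delta\equiv1$ has $c_\nu=1/2$.
\end{example}

\section{Other noise tails, one incumbent, and unranked rules}\label{sec:other}
\subsection{The barrier is tight for log-concave noise}
\begin{theorem}[Optimal cost of ranked search]\label{thm:tail}
Let Assumption B hold and let $\varepsilon=\sigma\xi$, where $\xi$ has a fixed log-concave density. Let $\sigma\to\infty$ and $x\ge G^2$, and let $C$ be as in Theorem~\ref{thm:barrier}.
(a) Every ranked search has $T(x)\ge xe^{G/(2C)}$ with high probability.
(b) Softmax selection with $\gamma=1/(2G)$ has $T(x)\le xe^{(2c_\nu+4)G}$ with high probability.
\end{theorem}
The proof is in Appendix~\ref{app:rest}, and Table~\ref{tab:G} evaluates $G$. Gumbel noise, which gives re-evaluated search its exact tilt, is among the most expensive log-concave shapes for a database.

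\begin{table}[h]\centering
\caption{Optimal cost of ranked search per unit of gain, as $\sigma\to\infty$.}\label{tab:G}
\begin{tabular}{lccc}\toprule
noise shape & order of $b(g)$ & order of $G$ & cost\\\midrule
Gumbel, logistic, Laplace & $\sigma$ & $\sigma$ & $\exp\Theta(\sigma)$\\
Gaussian & $\sigma g^{-1/2}$ & $\sigma^{2/3}$ & $\exp\Theta(\sigma^{2/3})$\\
density $\propto e^{-|u|^p}$, $p\ge1$ & $\sigma g^{1/p-1}$ & $\sigma^{p/(2p-1)}$ & $\exp\Theta(\sigma^{p/(2p-1)})$\\
uniform & $\sigma e^{-g}$ & $\log\sigma$ & $\sigma^{\Theta(1)}$\\\bottomrule
\end{tabular}\end{table}

\subsection{A single incumbent is much slower}
\begin{proposition}[Single incumbent]\label{prop:single}
Let Assumption B hold, let the noise be $N(0,\sigma^2)$, and fix $0<\lambda<\theta_*$. As $\sigma\to\infty$, the single incumbent has $f^{\max}_N=O(\sigma^2)$ in probability for $N=\lfloor e^{\lambda^2\sigma^2/2}\rfloor$.
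\end{proposition}
The proof is in Appendix~\ref{app:rest}. To gain $\sigma^3$, for instance, a single incumbent needs $\exp(\Omega(\sigma^2))$ evaluations and a tuned softmax database needs $\exp(\Theta(\sigma^{2/3}))$.

\subsection{Judging a candidate by its children}
The barrier comes from ranking a candidate by its own stored score. Progeny testing, the breeders' practice of judging an animal by its offspring, avoids it.
\begin{proposition}[Progeny test]\label{prop:progeny}
Let Assumption B hold, let the noise have variance $\sigma^2>0$, and put $m=\lceil8(\sigma^2+\operatorname{Var}\Delta)/(\E\Delta^+)^2\rceil$. In each round, edit the incumbent to obtain a challenger, generate $m$ further children of each, and keep the one whose children have the higher mean score. A round uses $2m+1$ evaluations and raises the incumbent's expected quality by at least $\E\Delta^+/2$.
\end{proposition}
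\begin{proof}
The difference of the two means is $\Delta+Z$, where $\Delta$ is the challenger's step and $\E Z^2=2(\sigma^2+\operatorname{Var}\Delta)/m$. The gain is $\Delta\one\{\Delta+Z>0\}\ge\Delta^+-|Z|$, and $\E|Z|\le\E\Delta^+/2$.
\end{proof}
The same proof applies to re-evaluated search that averages $m$ fresh scores of each candidate.

\section{Related work}
\paragraph{Cached scores in noisy optimisation.} \citet{arnold2002} analyse the overvaluation of a parent that is not re-evaluated. \citet{antipov2025} prove that omitting re-evaluation helps a single-incumbent algorithm on LeadingOnes under prior noise, and attribute this to mutation being stronger than the noise. We study the opposite regime. \citet{lengler2024} prove tail-dependent lower bounds for the $(1+\lambda)$ algorithm under frozen random distortions. \citet{park2015} study how the tail of the random component affects adaptive walks on a rough slope. These results concern one parent at a time and are the closest precedents for Proposition~\ref{prop:single}. For populations, \citet{friedrich2015} show that the $(\mu+1)$ algorithm with re-evaluation fails on OneMax under large Gaussian noise. \citet{lengler2026} analyse the $(\mu+1)$ evolution strategy in a homogeneous progress model, the same idealisation as Assumption B, and observe in simulation that the best $\mu$ grows with the noise. Bounding progress through the depth of family trees follows \citet{witt2006}. We are not aware of an earlier statement of the exponent $2/3$, of its counterpart for log-concave noise, or of Theorem~\ref{thm:softmax}.

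\paragraph{Random trees and branching processes.} With no noise and $\Delta\equiv1$, softmax selection generates the exponentially depth-weighted tree of \citet{leckey2020}. \citet{lichev2026} prove that its height is linear for fixed $\gamma$. Theorem~\ref{thm:softmax} concerns the size of the linear rate as $\gamma\to0$, with general steps and random weights. We use the continuous-time embedding of \citet{athreya1968}. The quantity $1/z_*$ is the classical speed of a branching random walk \citep{kingman1975,biggins1976}. That about $e^{\gamma^2\sigma^2/2}$ lognormal weights are needed before their sum approaches its mean is the freezing transition of the random energy model \citep{derrida1981}. The split into rare large jumps and a square-summable remainder in Lemma~\ref{lem:potential} is borrowed from the standard Calder\'on--Zygmund proof of weak-type inequalities.

\paragraph{LLM-guided search.} \citet{li2026} supplies the question, the temperature interpretation, and the aim of predicting search from unselected mutation. \citet{hu2026} model the winner's curse of a single acceptance decision and measure score inflation on reused evaluation sets. They do not model its dynamics. \citet{wang2025} select self-modifying agents by the performance of their descendants, in the spirit of Proposition~\ref{prop:progeny}.

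\section{Discussion and limitations}
\paragraph{Designing a database for a noisy verifier.} The quantity to measure is the ratio of score noise to edit size. In the matched-budget simulations of \citet{li2026} it is between about $0.8$ and $2.3$, and caching does well. Our results describe what happens as it grows. Averaging $m$ independent Gaussian scores per candidate replaces $\sigma$ by $\sigma/\sqrt m$, so a ranked database has polynomial cost only if $m$ is at least of order $\sigma^2/\log^3\sigma$. If each candidate can be scored only once, Corollary~\ref{cor:best} gives a temperature from the noise level and the unselected step law. For very noisy verifiers, pooling scores over relatives gains more than any tuning of a ranked rule.

\paragraph{Limitations.} The constant in Theorem~\ref{thm:barrier} is large, and we give no finite-size error bound for Theorem~\ref{thm:softmax}. We assume independent, identically distributed score errors, whereas a reused test set can make errors heritable. Island resets, MAP-Elites cells, and bonuses for age or novelty are not ranked rules in general. The matching upper bounds assume homogeneous edits, so they do not describe the approach to a quality ceiling. Softmax selection attains the optimal order of the logarithmic cost, but we do not know whether it has the best leading constant among ranked rules. Proposition~\ref{prop:single} bounds the cost of a single incumbent only from below.

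\appendix
\section{Proofs}\label{app:proofs}
\subsection{The barrier}\label{app:barrier}
Realise the noise as $\varepsilon_i=Q(U_i)$ with independent standard exponential $U_i$. Call $J_i=\lfloor U_i\rfloor$ the \emph{class} of $i$, so that $\Pr(J_i\ge j)=e^{-j}$ for integers $j\ge0$. For a finite list of candidates with marks $\omega_i>0$, put
\[S=1+\sum_i\omega_i,\qquad X_j=e^j\sum_i\omega_i\one\{J_i\ge j\},\qquad \Psi=\Big(S^2+\sum_{j\ge0}\big((X_j-S)^+\big)^2\Big)^{1/2}.\]
Then $S\le\Psi$ and $X_j\le2\Psi$ for all $j$.

\begin{lemma}\label{lem:potential}
Append a candidate with a given mark $\omega$ and a fresh class $J$. The new potential satisfies $\E\sqrt{\Psi'}\le\sqrt\Psi+7\omega/\sqrt\Psi$.
\end{lemma}
\begin{proof}
Let $j_0\ge0$ be the least integer with $\omega e^{j_0}\ge\Psi$. The triangle inequality in $\ell^2$ gives $\Psi'\le\Psi+2\omega e^J$, which is at most $3\omega e^J$ when $J\ge j_0$. Hence
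\[\E\big[\sqrt{\Psi'};J\ge j_0\big]\le\sqrt{3\omega}\sum_{j\ge j_0}e^{-j/2}\le5\omega/\sqrt\Psi.\]
This suffices if $j_0=0$, so assume $j_0\ge1$ and thus $\omega<\Psi$. Define $\tilde\Psi$ by updating only the term $S^2$ and the terms with $j<j_0$. On $\{J<j_0\}$ the other terms do not increase, so $\Psi'\le\tilde\Psi$ there.

The increment of $X_j-S$ is $\omega(e^j\one\{J\ge j\}-1)$, which has mean zero and variance at most $\omega^2e^j$. Using $((r+d)^+)^2\le(r^++d)^2$, we get
\[\E\tilde\Psi^2\le\Psi^2+2S\omega+\omega^2+\sum_{j<j_0}\omega^2e^j\le\Psi^2+5\omega\Psi.\]
By Jensen's inequality $\E\sqrt{\tilde\Psi}\le\sqrt\Psi\,(1+5\omega/\Psi)^{1/4}\le\sqrt\Psi+2\omega/\sqrt\Psi$. Add the two bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Let $A=A(q)$ be a constant fixed below. Let $N\ge2$ be an integer, put $\ell=\log N$, and suppose that $g:=(2A+4)\ell<G$. We show that, from any history, the next $N$ steps raise the best quality by $O(\ell)$ in expectation. Implied constants depend only on $q$. Shift qualities so that the current best is $0$.

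\emph{Step 1: tracked candidates.} A new candidate is \emph{tracked} if its quality is positive, or if its parent is tracked and its step is at least $-1$. Old candidates are untracked. Every untracked candidate thus has quality at most $0$. A tracked candidate receives the mark $\omega_{\rm parent}\,e^{1+\Delta^+}$ if its parent is tracked, and the mark $1$ otherwise. We compute $\Psi$ on the tracked candidates. Tracking and marks are decided before the candidate's noise is drawn. The classes of successive tracked candidates are therefore i.i.d., and we extend them to an infinite i.i.d.\ sequence.

Stop after $N$ steps, or as soon as some new candidate has $\Delta>4\ell$, $U>4\ell$ or a mark above $N^A$. The first two events have total probability at most $(1+1/q)N^{-3}$. Before the stop, induction along lineages gives
\begin{equation}\label{eq:range}
-\log\omega_i\le f_i\le4\ell+\log\omega_i\quad\text{for every tracked } i.
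\end{equation}
Tracked qualities therefore differ by at most $g$. Since $b(g)>g$ and $U_i\le g$, any tracked $i,i'$ with $J_{i'}\ge J_i+2$ satisfy $s_{i'}>s_i$.

\emph{Step 2: selection.} Let $N_j(n)$ be the number of the first $n$ tracked candidates with class at least $j$, and put
\[\alpha_n=\sup_{j\ge0}\frac{e^{-j}}{\max\{1,N_{j+2}(n)\}}.\]
Consider a step before the stop, with $n$ tracked candidates and selection probabilities $p(i)$. Suppose that $B_\lambda=\{i\text{ tracked}:p(i)>\lambda\}$ is non-empty, and let $j$ be its lowest class. By Step 1 and the ranking property, $B_\lambda$ contains every tracked candidate of class at least $j+2$. Its average mark is thus at most $e^{-j}X_j/\max\{1,N_{j+2}(n)\}\le2\alpha_n\Psi$. Integrating over $\lambda\in(0,1)$ gives
\[\sum_{i\text{ tracked}}p(i)\,\omega_i\le2\alpha_n\Psi\pi,\qquad\text{where }\pi=\sum_{i\text{ tracked}}p(i).\]
By Assumption A the child is tracked with probability $\pi'\ge q\pi$. Also $\alpha_n\Psi\ge1$, because $\Psi\ge n+1$ and $\alpha_n\ge1/(n+1)$. Hence
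\[\E[\omega_{\rm child};\text{child tracked}]\le\pi'+\frac eq\cdot2\alpha_n\Psi\pi\le7q^{-2}\alpha_n\Psi\pi'.\]
Lemma~\ref{lem:potential} now gives $\E[\sqrt{\Psi'};\text{child tracked}]\le\pi'\sqrt\Psi\,(1+49q^{-2}\alpha_n)$. An untracked child changes neither $\Psi$ nor $n$. It follows that
\begin{equation}\label{eq:super}
\sqrt\Psi\,\exp\Big(-49q^{-2}\sum_{k<n}\alpha_k\Big),
\end{equation}
run up to and including the stopping step, is a non-negative supermartingale started at $1$.

\emph{Step 3: the sum of the $\alpha_n$.} For $k\ge0$ let $N^{(k)}_j$ count the classes at least $j$ among the tracked candidates with numbers in $(2^{k-1},2^k]$. Put $\mu_j=2^ke^{-j}$ and $Z_k=\sup_j\mu_j/\max\{1,N^{(k)}_{j+2}\}$. Then $\alpha_n\le2^{-k}Z_k$ for $2^k\le n<2^{k+1}$, and the $Z_k$ are independent.

The binomial variable $N^{(k)}_{j+2}$ has mean at least $\mu_j/15$. For $d\ge30$, the event $Z_k>d$ requires some $j$ with $\mu_j>d$ and $N^{(k)}_{j+2}<\mu_j/30$. Chernoff's bound gives $\Pr(Z_k>d)\le\sum_{j:\mu_j>d}e^{-\mu_j/120}=O(e^{-d/120})$, uniformly in $k$. By the exponential Markov inequality there is an absolute constant $C_1$ such that
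\[\sum_{n<N}\alpha_n\le1+\sum_{k\le\log_2N}Z_k\le C_1\ell\quad\text{with probability at least }1-N^{-3}.\]

\emph{Step 4: conclusion.} By the maximal inequality, \eqref{eq:super} stays below $N^3$ with probability at least $1-N^{-3}$. Set $A=6+98C_1/q^2$. Outside an event of probability $O(N^{-3})$, every mark is at most $\Psi\le N^A$, none of the three stopping events occurs, and the gain is at most $(A+4)\ell$ by \eqref{eq:range}. The gain is always at most $\sum\Delta^+$, whose second moment is $O(N^2)$. By Cauchy--Schwarz the exceptional event contributes $O(1)$. This proves the claim.

If no $N\ge2$ satisfies $(2A+4)\log N<G$, then $G=O(1)$ and the theorem follows from $\E f^{\max}_t\le t/q$. Otherwise let $N_0$ be the largest such $N$. For $t\le N_0$ take $N=t$. For $t>N_0$, use $\lceil t/N_0\rceil$ blocks of length $N_0$ to obtain $\E f^{\max}_t=O(t\log N_0/N_0)=O(tN_0^{-1/2})$. Finally $N_0+1\ge e^{G/(2A+4)}$.
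\end{proof}

\subsection{Softmax selection as a branching process}\label{app:branch}
From now on Assumption B holds. Give each node (candidate) $v$ the weight $W_v=e^{\gamma\varepsilon_v}/\E e^{\gamma\varepsilon}$, which has mean one. From its birth time $t_v$ onwards, $v$ has children at the points of a Poisson process of rate $W_ve^{\gamma f_v}$. The root, node $1$, is born at time $0$. We construct the whole family tree generation by generation, even past the time at which births accumulate. Listing the births in time order gives softmax selection. We use two facts throughout.

\emph{Scaling.} Raising the quality of a node by $y$ multiplies all rates in its subtree by $e^{\gamma y}$.

\emph{Counting lineages.} For a lineage $v=u_0,\dots,u_n$ write $r_j=t_{u_n}-t_{u_j}$. Given $f_v$ but not $W_v$, the expected number of such lineages with a property $\mathcal P$ of their qualities, weights and times is
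\begin{equation}\label{eq:count}
\E\int_{r_0>\dots>r_{n-1}>0}\one_{\mathcal P}\prod_{j<n}W_je^{\gamma(f_v+S_j)}\,\mathrm dr.
\end{equation}
Here $S_j$ is a random walk with step law $\nu$ and the $W_j$ are independent weights. This follows by integrating the birth rates one generation at a time.

In this subsection and the next, $\gamma\to0$ and the noise law may depend on $\gamma$. We need only a \emph{cap}: a number $\bar w=\bar w(\gamma)\ge1$ with $\E\min(W,\bar w)\to1$. A \emph{$(w,y)$-group} at a stopping time is a finite set of existing nodes with qualities at least $y$ and total weight at least $w$. It \emph{yields} another group within time $r$ if that group can be formed from its later children and their descendants born within time $r$.

\begin{lemma}[One block]\label{lem:block}
Fix $\theta,\eta>0$. There are an integer $k\ge1$ and $c_0>0$ such that, for small $\gamma$, every $(w,y)$-group yields a
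\[\big(we^{k(1-\theta\kappa'(\theta)-\eta)},\ y+k(\kappa'(\theta)-\eta)\big)\text{-group}\]
within time $ke^{-\gamma y}/M(\theta)$, with probability at least $1-e^{-c_0w/\bar w}$.
\end{lemma}
\begin{proof}
Put $h=k/M(\theta)$. As $k\to\infty$, Stirling's formula gives $h^k/k!=e^{k(1-\kappa(\theta)-o(1))}$. Tilting the steps by $e^{\theta\Delta}$ and using the law of large numbers gives $\Pr(S_k\ge k(\kappa'(\theta)-\eta))\ge e^{k(\kappa(\theta)-\theta\kappa'(\theta)-o(1))}$. We can therefore fix $k$, and then $K>0$, so that
\[m:=\frac{h^k}{k!}\Pr\Big(S_k\ge k(\kappa'(\theta)-\eta),\ \min_{j\le k}S_j\ge-K\Big)\ge3e^{k(1-\theta\kappa'(\theta)-\eta)}.\]
Discard lineages whose displacement from the group falls below $-K$. Thin the remaining births so that the group reproduces at total rate $we^{\gamma(y-K)}$ and each descendant at rate $\tilde We^{\gamma(y-K)}$, where $\tilde W=\min(W,\bar w)$. Let $X$ be the sum of $\tilde W$ over the descendants in generation $k$ that are born within time $he^{-\gamma y}$ and have displacement at least $k(\kappa'(\theta)-\eta)$. Then
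\[\E X=mw\,(e^{-\gamma K}\E\tilde W)^k=(1-o(1))\,mw.\]

The variable $X$ is compound Poisson, with one non-negative summand per first-generation child and at most $hw$ summands on average. Each summand is dominated by $V_{k-1}$, where $V_j$ is the sum of $\tilde W$ over generation $j$ of a tree in which each node has $\mathrm{Poisson}(h\tilde W)$ children. We have $\E V_j\le h^j$, $\E V_0^2\le\bar w$ and $\E V_{j+1}^2\le h\,\E V_j^2+h^{2j+2}\bar w$. Thus $\operatorname{Var}X=O(w\bar w)$. The inequality $e^{-s}\le1-s+s^2/2$ for $s\ge0$ gives $\E e^{-\lambda X}\le\exp(-\lambda\E X+\lambda^2\operatorname{Var}X/2)$ for $\lambda\ge0$. Hence $\Pr(X\le\E X/2)\le\exp\{-(\E X)^2/(8\operatorname{Var}X)\}\le e^{-c_0w/\bar w}$.
\end{proof}

\begin{lemma}[Escape and growth]\label{lem:stages}
For each $\delta>0$ there is $z_0<z_*$ such that the following hold for small $\gamma$.
(a) With high probability, a $(\bar we^{\delta/\gamma},0)$-group yields nodes of arbitrarily high quality within time $z_0/\gamma$.
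(b) With probability $1-e^{-\Omega(1/\gamma)}$, a $(\bar w/\gamma,0)$-group yields a group of weight at least $\bar we^{(c_\nu-\delta)/\gamma}$ within time $z_0/\gamma$.
\end{lemma}
\begin{proof}
A \emph{stage} $(\theta,u)$ consists of $\lceil u/(k\gamma)\rceil$ consecutive blocks with parameters $\theta,\eta$. Write $\mu=\kappa'(\theta)-\eta$. Up to $o(1)$, a successful stage adds $u\mu$ to $\gamma y$ and $u(1-\theta\kappa'(\theta)-\eta)$ to $\gamma\log w$. Started at level $y$, it lasts
\[(1+o(1))\,\frac{e^{-\gamma y}}{\gamma M(\theta)}\int_0^ue^{-\mu s}\,\mathrm ds.\]

(a) Begin with a stage $(2\theta_*,u)$. Since $M'$ is strictly increasing, we can take $\eta$ so small that $z'=1/(M(2\theta_*)\mu)$ lies in $(0,z_*)$. Take $u>0$ so small that the weight stays above $\bar we^{\delta/(2\gamma)}$. Then run infinitely many blocks with parameters $\theta<\theta_*$ and $\eta'<1-\theta\kappa'(\theta)$. These can be chosen to make $z''=1/(M(\theta)(\kappa'(\theta)-\eta'))$ positive and arbitrarily close to $z_*$. The quality tends to infinity. The weight grows geometrically after the first stage, so the failure probabilities sum to $o(1)$. The total duration, multiplied by $\gamma$, tends to $z'(1-e^{-u\mu})+z''e^{-u\mu}$. This is below $z_*$ when $z''$ is close enough to $z_*$.

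(b) Choose $\theta_0\in(0,\theta_*)$ with $\int_{\theta_0}^{\theta_*}(1-\theta\kappa'(\theta))\,\mathrm d\theta>c_\nu-\delta$. Put $u=(\theta_*-\theta_0)/n$ and run the stages $(\theta_*-ju,u)$ for $j=1,\dots,n$, with $\eta$ so small that the weight never decreases. Each of the $O(1/\gamma)$ blocks fails with probability $e^{-\Omega(1/\gamma)}$. Let $\gamma\to0$, then $\eta\to0$, then $n\to\infty$, so that sums over stages become integrals. When the parameter has fallen to $\theta$, we have $\gamma y\to\kappa(\theta_*)-\kappa(\theta)$. The total duration multiplied by $\gamma$ therefore tends to $(\theta_*-\theta_0)/M(\theta_*)<z_*$. The increase of $\gamma\log w$ tends to $\int_{\theta_0}^{\theta_*}(1-\theta\kappa'(\theta))\,\mathrm d\theta$. A fixed large $n$ and a fixed small $\eta$ thus suffice.
\end{proof}

\subsection{Upper bound on the cost}\label{app:upper}
Fix $z_1\in(0,z_*)$. Let $Y_v$ count the nodes $u$ in the subtree of $v$, including $v$, such that
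\begin{equation}\label{eq:adm}
\gamma e^{\gamma f_a}(t_u-t_a)\le z_1
\end{equation}
for every node $a$ on the path from $v$ to $u$. By scaling, the law of $Y_v$ does not depend on $t_v$ or $f_v$.

\begin{lemma}\label{lem:first}
$\E Y_v=O(\gamma^{-1}e^{c_\nu/\gamma})$.
\end{lemma}
\begin{proof}
Put $\zeta=z_1/\gamma$. For non-negative functions $V$ on $[0,\zeta]$ define
\[\mathcal AV(s)=\int_0^s\E\,V\big(\min\{\zeta,s'e^{\gamma\Delta}\}\big)\,\mathrm ds'.\]
Substituting $s_j=r_je^{\gamma(f_v+S_j)}$ in \eqref{eq:count} gives $\E Y_v=\sum_{j\ge0}(\mathcal A^j1)(\zeta)$. By iteration, this is at most $V(\zeta)$ for any non-negative $V$ with $V\ge1+\mathcal AV$.

Let $n=\lfloor\theta_*/\gamma\rfloor$ and $\rho=\zeta M(\gamma n)/(n+1)$, so that $\rho\to z_1/z_*<1$. Put $d_0=1$, $d_{j+1}=d_jM(\gamma j)/(j+1)$ and
\[V(s)=\sum_{j<n}d_js^j+\frac{d_ns^n}{1-\rho}.\]
The operator $\mathcal A$ maps $s^j$ to at most $M(\gamma j)s^{j+1}/(j+1)$, and in particular $s^n$ to at most $\rho s^n$. Hence $1+\mathcal AV\le V$. The function $\log(z_*/\psi)$ is non-negative and decreasing on $(0,\theta_*]$. By \eqref{eq:c}, for every $j\le n$,
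\[\log(d_j\zeta^j)=\sum_{i=1}^j\log\frac{z_1}{\psi(\gamma i)}-\kappa(\gamma j)\le\frac{c_\nu}\gamma+O(1).\qedhere\]
\end{proof}

\begin{lemma}[Cost from above]\label{lem:upper}
Let $R=R(\gamma)\ge\log\bar w$ be such that $|\log W_1|\le R$ with high probability. For each $\delta>0$ and any $x=x(\gamma)\ge1$, with high probability
\[T(x)\le(x+R)\,\bar w\,e^{(c_\nu+2\delta)/\gamma}.\]
\end{lemma}
\begin{proof}
Let $\tau=\inf\{t_v:f_v\ge x\}$. By \eqref{eq:count}, the expected number of nodes born by time $s$ whose ancestors all have quality below $x$ is at most $\exp(se^{\gamma x})$. So births do not accumulate up to $\tau$, and $T(x)\le1+\#\{u:t_u<\tau\}$.

Take $z_0$ from Lemma~\ref{lem:stages} and $z_1\in(z_0,z_*)$. For an integer $y$ put $h_y=z_0e^{-\gamma y}/\gamma$, and let $H_y(s)$ be the total weight of the nodes of quality at least $y$ born by time $s$. Put $\chi=e^{-\delta/\gamma}/\bar w$.

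Consider a node of quality $0$ and weight $W$ over a time interval of length $h_0$. The number of its children born in the interval whose subtrees reach arbitrarily high quality within the interval is Poisson, with mean proportional to $W$. By Lemma~\ref{lem:stages}(a), the mean is at least $\chi W$. Scaling and independence then give, for any stopping time $\tau'$ and on the event $\{\tau'<\tau\}$,
\begin{equation}\label{eq:deadline}
\Pr(\tau>\tau'+h_y\mid\mathcal F_{\tau'})\le e^{-\chi H_y(\tau')}.
\end{equation}
Applying the same observation to the root on $k$ disjoint intervals gives $\Pr(\tau>kh_0\mid W_1)\le e^{-k\chi W_1}$. Thus $\tau$ is finite, and $\tau\le h_{-x'}$ with high probability for $x'=\lceil2\gamma^{-1}(R+\delta/\gamma)\rceil$.

Let $u$ be born before $\tau$ and not be counted by $Y_1$. Let $a$ be its youngest ancestor that violates \eqref{eq:adm}, and let $v$ be the next node on the path from $a$ to $u$. Then $Y_v$ counts $u$. With $y=\lfloor f_a\rfloor$ and $\gamma$ small, we have $\tau>\max\{t_v,t_a+h_y\}$. Moreover $y<x$, and $y>-x'$ if $\tau\le h_{-x'}$. So with high probability $T(x)\le1+Y_1+\sum_{-x'<y<x}K_y$, where
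\[K_y=\sum_{a:\lfloor f_a\rfloor=y}\ \sum_{v\text{ child of }a}Y_v\,\one\big\{\tau>\max\{t_v,t_a+h_y\}\big\}.\]

The children of $a$, marked with their subtrees, form a Poisson process of rate $\lambda_a=W_ae^{\gamma f_a}$. The Mecke formula states that $\E\sum_{\xi\in\Pi}F(\xi,\Pi)=\int\E F(\xi,\Pi+\delta_\xi)\,\mu(\mathrm d\xi)$ for a Poisson process $\Pi$ of intensity $\mu$ and measurable $F\ge0$ \citep[Thm.~4.1]{last2017}. Adding a subtree can only decrease $\tau$. Applying the formula to each $a$ therefore gives
\[\E K_y\le\E Y_1\cdot\E\sum_{a:\lfloor f_a\rfloor=y}\lambda_a(\tau-t_a)\one\{t_a<\tau-h_y\}.\]
Split $\tau-t_a$ into $h_y$ and $\tau-h_y-t_a$.

For the first part, $\lambda_ah_y\le W_ae^\gamma z_0/\gamma$. Apply \eqref{eq:deadline} at the first time that $H_y$ exceeds $w$. It shows that $\sum_aW_a\one\{t_a<\tau-h_y\}$ exceeds $w$ with probability at most $e^{-\chi w}$. The first part thus has expectation $O(1/(\gamma\chi))$.

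The second part equals $\int_0^\infty\Lambda(s)\one\{\tau>s+h_y\}\,\mathrm ds$, where $\Lambda(s)$ is the total birth rate at time $s$ of the nodes with $\lfloor f_a\rfloor=y$. By \eqref{eq:deadline}, its expectation is at most $\E\int_0^\tau\Lambda(s)e^{-\chi H_y(s)}\,\mathrm ds$. The process $e^{-\chi H_y(s)}$ is non-increasing and lies in $[0,1]$. Its expected rate of decrease is at least $\Lambda(s)e^{-\chi H_y(s)}\Pr(\Delta\ge0)\,\E(1-e^{-\chi W})$. Since $\chi\bar w\le1$, we have $\E(1-e^{-\chi W})\ge\frac\chi2\E\min(W,\bar w)\ge\chi/4$. The second part thus has expectation $O(1/\chi)$.

By Lemma~\ref{lem:first}, $\E K_y=O(\gamma^{-2}\bar we^{(c_\nu+\delta)/\gamma})$, uniformly in $y$. Sum over $y$ and apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:softmax}, upper bound]
Put $D=\gamma^2\sigma^2/2\le L$. Then $W=e^{\gamma\varepsilon-D}$, and under the law reweighted by $W$ the variable $\log W$ is $N(D,2D)$. So $\bar w=\exp(D+L^{2/3})$ is a cap. Lemma~\ref{lem:upper} with $R=L^2$ gives $\log(T(x)/x)\le L+L^{2/3}+2\delta/\gamma+\log2$ with high probability. Here $1/\gamma\le L/c_\nu$ and $\delta$ is arbitrary.
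\end{proof}

\subsection{Lower bound on the cost}\label{app:lower}
We keep the Gaussian weights and the cap just defined. Note that $L$ is bounded by a power of $1/\gamma$. By passing to subsequences we may assume that $\gamma D$ is either bounded or tends to infinity. With $\Phi$ the standard normal distribution function, put
\[\phi(w)=\E[W;W\le w]=\Phi\Big(\frac{\log w-D}{\sqrt{2D}}\Big),\qquad\text{so that}\quad\E[W;\phi(W)\le s]\le s\quad(s\ge0).\]

\begin{lemma}[A node with enough time has a heavy family]\label{lem:wake}
For each $\delta\in(0,1/4)$ there is $z_2<z_*$ with the following property. Let a node have quality $y$ and weight $w\ge e^{-4L}$. Within time $z_2e^{-\gamma y}/(\gamma\phi(w))$ of its birth, it and its descendants have total weight at least $e^{(1-\delta)L}$. The failure probability is smaller than every power of $\gamma$, uniformly in $y$ and $w$.
\end{lemma}
\begin{proof}
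By scaling take $y=0$. Run a $(w',0)$-group for time $\gamma^{-1/4}/\phi(w')$, and let $X$ be the total weight of its new children with $\Delta\ge0$. Since $\E(1-e^{-W/w'})\ge\phi(w')/(2w')$,
\[\Pr(X<w')\le e\,\E e^{-X/w'}\le e\exp\big(-\tfrac12\Pr(\Delta\ge0)\,\gamma^{-1/4}\big).\]
If $X\ge w'$, the group and these children form a $(2w',0)$-group. Starting from the given node, repeat this until the weight reaches a value $w_+=e^{O(L)}$ chosen below. There are $O(L)$ doublings, so their total failure probability is smaller than every power of $\gamma$. They take time
\[\frac{\gamma^{-1/4}\,\Sigma}{\phi(w)},\qquad\text{where }\Sigma=\sum_{j\ge0:\,2^jw<w_+}\frac{\phi(w)}{\phi(2^jw)}.\]
To bound $\Sigma$ we use $\Phi'(u)/\Phi(u)\ge\max\{-u,\sqrt{2/\pi}\}$ for $u\le0$.

If $\gamma D\to\infty$, take $w_+=e^{(1-\delta)L}$, which is eventually below $e^{(1-\delta/2)D}$. Below $w_+$, the derivative of $\log\phi$ with respect to $\log w$ is at least $\delta/4$. Thus $\Sigma=O(1)$, and any $z_2\in(0,z_*)$ works.

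If $\gamma D$ is bounded, then $L=O(1/\gamma)$, and we take $w_+=\bar w/\gamma$. Below $e^D$ the same derivative is at least $1/(2\sqrt D)$, so these terms contribute $O(1+\sqrt D)$ to $\Sigma$. The remaining $O(L^{2/3})$ terms are each at most $1$. The doublings therefore take time $O(\gamma^{-11/12})/\phi(w)$. Now apply Lemma~\ref{lem:stages}(b) with $\delta c_\nu$ in place of $\delta$. It takes a further time $z_0/\gamma\le z_0/(\gamma\phi(w))$ and produces weight at least $e^{D+(1-\delta)c_\nu/\gamma}\ge e^{(1-\delta)L}$. Any $z_2\in(z_0,z_*)$ works.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:softmax}, lower bound]
Fix $\delta\in(0,1/4)$, take $z_2$ from Lemma~\ref{lem:wake}, and fix $z_3\in(z_2,z_*)$. Put $N=\lceil e^{(1-3\delta)L}\rceil$ and $x_0=L^{5/2}$. We first show that the next $N$ candidates raise the best quality by $x_0$ or more with probability $o(1)$, uniformly over starting databases. Shift qualities so that the current best is $0$, and run the branching process from this database. Call the next $N$ nodes \emph{new}, and let $t^*$ be the birth time of the last of them.

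\emph{Step 1: typical events.} With high probability the following hold.
\begin{itemize}
\item[(i)] Every new node has $\Delta\le2L$ and $|\varepsilon|\le2\sigma\sqrt L$, by a union bound. Hence $W\ge e^{-4L}$ and $\phi(W)=\Phi(\varepsilon/\sigma-\gamma\sigma)\ge e^{-7L}$.
\item[(ii)] The new nodes have total weight below $e^{(1-\delta)L}$, by Markov's inequality.
\item[(iii)] Every new node $v$ of positive quality has $t^*-t_v\le e^{6L}$. Indeed, once a node of positive quality and weight at least $e^{-4L}$ exists, the remaining new births take expected time at most $Ne^{4L}$.
\end{itemize}

\emph{Step 2: no node has much time.} With high probability, every new node $a$ with $0<f_a<x_0$ satisfies
\begin{equation}\label{eq:notime}
\gamma e^{\gamma f_a}\phi(W_a)(t^*-t_a)\le z_3.
\end{equation}
To see this, give $a$ the type $(\lfloor f_a\rfloor,\lfloor\gamma^{-1}\log\phi(W_a)\rfloor)$. Under (i), the number of possible types is bounded by a power of $1/\gamma$. The first new node of a given type is born at a stopping time. By a union bound, the conclusion of Lemma~\ref{lem:wake} holds for all these first nodes with high probability. If $a$ violated \eqref{eq:notime}, the left side for the first node of its type would exceed $z_3e^{-2\gamma}\ge z_2$. That node's family would reach weight $e^{(1-\delta)L}$ before $t^*$, contradicting (ii).

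\emph{Step 3: no lineage is fast enough.} Suppose that some new node has quality at least $x_0$, and let $u$ be the first. Let $v=u_0,\dots,u_n=u$ be the longest final part of its lineage on which all qualities are positive. All these nodes are new. Put $r_j=t_{u_n}-t_{u_j}$. On the events of Steps 1 and 2 we have $f_v\le2L$, $r_0\le e^{6L}$, and
\[f_{u_j}<x_0,\qquad\gamma e^{\gamma f_{u_j}}\phi(W_{u_j})\,r_j\le z_3\qquad\text{for all }j<n.\]
For each of the $N$ choices of $v$, condition on the process up to its birth, including $f_v$ but not $W_v$. If $f_v\le2L$, count the lineages with these properties and $f_{u_n}\ge x_0$ by \eqref{eq:count}. Since $\E[W;\phi(W)\le s]\le s$, averaging over the weights bounds the $j$th factor by $\min\{e^{\gamma x_0},z_3/(\gamma r_j)\}$. The integral of this function over $(0,e^{6L})$ is
\[I\le1+\frac{z_3}\gamma(\gamma x_0+6L)=z_3x_0+O(L^2).\]
The expected number of lineages is therefore at most
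\begin{align*}
\sum_{n\ge0}\frac{I^n}{n!}\Pr(S_n\ge x_0-2L)&\le\exp\big\{IM(\theta_*)-\theta_*(x_0-2L)\big\}\\
&\le\exp\big\{-M(\theta_*)(z_*-z_3)x_0+O(L^2)\big\}=o(1/N).
\end{align*}
A union bound over $v$ proves the claim.

\emph{Step 4: rounds.} Divide the search into rounds. A round ends when the best quality has risen by at least $x_0$ or $N$ candidates have been added. Its gain is at most $x_0$ plus the largest positive part of $N$ steps. The expected gain is thus at most $x_0+\log(N\,\E e^{\Delta^+})\le2x_0$. Put $k=\lfloor x/(x_0L^{1/4})\rfloor$, which tends to infinity because $x\ge L^3$. By Markov's inequality, the first $k$ rounds gain less than $x$ with high probability. By the claim, the expected number of these rounds that are shorter than $N$ is $o(k)$. So with high probability $T(x)\ge kN/2\ge xe^{(1-4\delta)L}$. Since $\delta$ is arbitrary, the theorem follows.
\end{proof}

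\subsection{Log-concave noise and the single incumbent}\label{app:rest}
\begin{proof}[Proof of Theorem~\ref{thm:tail}]
A log-concave density is bounded and has a log-concave tail function. So $Q$ is strictly increasing and concave, and $b(g)=Q(g+1)-Q(g)$ is positive, continuous and proportional to $\sigma$. It follows that $G\to\infty$ and $b(G)=G$. Part (a) follows from Theorem~\ref{thm:barrier} and Markov's inequality at $t=\lceil xe^{G/(2C)}\rceil$.

For (b), the noise falls in $[Q(G),Q(G+1)]$, an interval of length $G$, with probability $(1-1/e)e^{-G}$. Its density is $O(1/\sigma)$, so $\sigma=O(Ge^G)$. Write $\varepsilon=Q(U)$ and $u_0=Q(G+1)$. Concavity and $\gamma=1/(2G)$ give $\gamma(\varepsilon-u_0)\le(U-G-1)^+/2$. Hence
\[e^{-G-1}\le\E e^{\gamma(\varepsilon-u_0)}\le2,\qquad W\le e^{G+1+(U-G-1)^+/2}.\]
For large $G$ we thus have $W\le e^{2G}$ on $\{U\le2G+1\}$, while $\E[W;U>2G+1]\le2e^{-G/2}$. So $\bar w=e^{2G}$ is a cap. Concavity also gives $|u_0|=O(\sigma G)$. Therefore $|\log W_1|\le\gamma|\varepsilon_1-u_0|+G+1\le G^2e^G$ with high probability. Apply Lemma~\ref{lem:upper} with $R=G^2e^G$ and $\delta=1/5$.
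\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
Let $\bar F$ be the tail function of the noise. Let the incumbent have quality $f$, score $s$ and inflation $w=s-f\le\lambda\sigma^2$. Given that a child is accepted, its step has law $\nu_w\propto\bar F(w-\Delta)\,\nu(\mathrm d\Delta)$. This law stochastically dominates $\nu$. It increases stochastically with $w$, because $\bar F$ is log-concave.

At $w=\lambda\sigma^2$, the ratio $\bar F(w-\Delta)/\bar F(w)$ tends to $e^{\lambda\Delta}$. By log-concavity it is at most $e^{(\lambda+1)|\Delta|}$ for large $\sigma$. Dominated convergence shows that the mean accepted step is at most $\kappa'(\lambda)+o(1)$, uniformly over $w\le\lambda\sigma^2$.

Given acceptance and $\Delta$, the score rises on average by $r(w-\Delta)$, where $r(u)=\E[\varepsilon-u\mid\varepsilon>u]$ is decreasing. The mean rise is therefore at least $\E_\nu\,r(\lambda\sigma^2-\Delta)$, which is at least $1/\lambda-o(1)$ by Fatou's lemma.

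Since $\lambda\kappa'(\lambda)<1$, we can fix $\rho\in(0,1)$ with $\rho>\lambda\kappa'(\lambda)$. For large $\sigma$, the process $f-\rho s=(1-\rho)s-w$ is then a supermartingale until $w$ exceeds $\lambda\sigma^2$, and its initial mean is zero. Stop it at that time or at candidate $N$. The stopped score satisfies
\[(1-\rho)\,\E s\le\E\max_{i\le N}\varepsilon_i\le\sigma\sqrt{2\log N}\le\lambda\sigma^2.\]
Since $s\ge s_1$, Markov's inequality applied to $s-s_1$ shows that it is $O(\sigma^2)$ in probability. Finally $\Pr(\max_{i\le N}|\varepsilon_i|>\lambda\sigma^2)\le2N\Phi(-\lambda\sigma)\to0$. Outside this event the process is not stopped early, and $f^{\max}_N\le s+\lambda\sigma^2$.
\end{proof}
\end{document}
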